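# Dual Space Search with Many Integer Constraints: A Quasi-Polynomial Algorithm and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Jung and Kohli compute the Lagrangian dual of a discrete minimization problem with $m$ constraints using $O(N^{m+1})$ oracle calls, where $m$ is constant and $N$ is the number of Lagrangian minimizers. We let $m$ grow. We assume that the constraints take values in $\{0,\dots,U\}$, that a bound on the objective is known, and that the oracle accepts all multipliers. Under these assumptions we give a deterministic algorithm that computes the dual exactly with $N^{O(U^2\log(m+1))}$ calls, which is quasi-polynomial for bounded $U$. For $m,U\ge2$ and $m^2\le N\le (U+1)^m$, we determine the worst-case query complexity up to a constant factor in the exponent: it is $\binom{m+\ell}{m}^{\Theta(1)}$, where $\ell=\min\{N,\lceil 4U^2\ln N\rceil\}$. Our algorithm attains this bound, and the lower bound holds for randomized algorithms. As an application, the vertices of a half-integral polytope can be listed from a linear optimization oracle with quasi-polynomially many calls, and polynomially many do not suffice.

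## 1 Introduction

Many discrete minimization problems are easy until side constraints are added. Lagrangian relaxation moves the constraints into the objective, and each minimizer of the relaxed problem is optimal for some right-hand side. The whole Lagrangian dual $g$ therefore gives exact solutions for many constraint instances and lower bounds for all of them.

Lim, Jung and Kohli [1, 2] compute $g$ with $|\mathcal V_g|+|\chi_g|$ oracle calls. Here $\chi_g$ is the set of Lagrangian minimizers, and $\mathcal V_g$ is the vertex set of the graph of $g$ over a large box. For $m$ constraints, $|\mathcal V_g|$ is at least $2^m$ and can be $|\chi_g|^{\Omega(m)}$. A different algorithm cannot avoid querying the vertices if the constraints take arbitrary real values, because a new solution can be hidden just below any vertex (see Section 5.3).

Constraints such as label counts and resource counts are integer valued. We determine how much this helps when the values lie in $\{0,\dots,U\}$, the objective has a known bound, and the oracle accepts all multipliers. Write $N=\max\{2,|\chi_g|\}$.

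- Our algorithm computes $g$ with $N^{O(U^2\log(m+1))}$ calls. It also never exceeds the bound $|\mathcal V_g|+|\chi_g|$ of [1] for the same box (Theorems 1 and 2).
- For all $m,U\ge2$ and $m^2\le N\le(U+1)^m$, its worst-case number of calls is optimal up to a fixed power (Theorem 3).

For example, when $U$ is constant and $N$ is polynomial in $m$, the number of calls drops from $2^{\Omega(m)}$ to $m^{O(\log m)}$. The gain concerns many constraints of small range. We do not claim a better exponent for constant $m$.

**Related work** Querying the vertices of a current approximation goes back to Eisner and Severance [3] for one parameter, and to polytope probing [4] in higher dimension. The same approach gives output-polynomial algorithms for a fixed number of objectives [5]; see the survey [6]. With the upper bound theorem [7], the bound of [1] becomes $O(N^{\lceil m/2\rceil})$ for fixed $m$. For integer constraints one can instead run a cutting plane method [8] for each of the $(U+1)^m$ right-hand sides. Both bounds are exponential in $m$.

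For 0/1 polytopes, which correspond to $U=1$ and a zero objective, the vertices can be listed with polynomial delay in any dimension [9, 10, 11]. These methods use the fact that fixing a coordinate selects a face, which fails for $U=2$. We know of no earlier quasi-polynomial bound in the oracle model for any $U\ge2$.

Our search tree is that of Bussieck and Lübbecke [9], and each of its nodes runs a cutting plane loop as in [1, Section 3.2]. To bound the size of the tree we use an idea of Bhargava, Saraf and Volkovich [12] from polynomial factorization. They showed, by the approximate Carathéodory theorem (Maurey's sampling argument), that the convex hull of $N$ points of $\{0,\dots,U\}^m$ has $N^{O(U^2\log m)}$ integer points. Lemma 3 sharpens their estimate to the form needed for a tight bound.

Polytopes with many integer points are built from Hadamard matrices in [12, 13], and one of our constructions also uses these matrices. Such counts do not by themselves bound the number of calls, since one call can certify a whole simplex. Our lower bound also draws on hiding sets [14] and on the geometry of random sign polytopes [15, 16].

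## 2 Setup

Let $D$ be a nonempty finite set, for instance $\{0,1\}^n$. We consider
$$\min_{x\in D}\{f(x):H(x)=b\},\qquad f:D\to[-F,F],\quad H:D\to\{0,\dots,U\}^m, \tag{1}$$
where $m$, $U\ge1$ and $F$ are known. The values of $f$ may be arbitrary reals. Since $b$ only adds the term $-\lambda^Tb$ to the dual, we omit it and define
$$L(x,\lambda)=f(x)+\lambda^TH(x),\qquad g(\lambda)=\min_{x\in D}L(x,\lambda). \tag{2}$$
For $\lambda\in\mathbb R^m$, the oracle $\mathcal O(\lambda)$ returns a minimizer $x$ together with $f(x)$ and $H(x)$. Ties are broken arbitrarily. Algorithms access $f$ and $H$ only through $\mathcal O$.

**Definition 1 (Characteristic set and induced dual [1]).** *The characteristic set is $\chi_g=\bigcup_{\lambda\in\mathbb R^m}\operatorname{argmin}_xL(x,\lambda)$. For nonempty $X\subseteq D$, the induced dual is $g_X(\lambda)=\min_{x\in X}L(x,\lambda)$.*

The following standard fact, Lemma 1 of [1], is immediate from (2).

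**Lemma 1.** *Every $x\in\chi_g$ solves (1) for $b=H(x)$.*

An oracle that reports one minimizer may never reveal a solution that is optimal only in ties. As in [1], the goal is therefore to find a minimizer for every multiplier.

**Definition 2 (Complete set).** *A set $X\subseteq\chi_g$ is complete if $g_X=g$ on $\mathbb R^m$.*

Throughout, $N\ge2$ is an integer upper bound on $|\chi_g|$. Our algorithm does not need to know it. We put
$$k=\lceil4U^2\ln N\rceil,\qquad B=\binom{m+k}{m}. \tag{3}$$

## 3 Our Algorithms

### 3.1 Algorithm for Computing $\chi_g$

Let $M=(m+1)!\,U^m(2F+1)$ and $S=[-M,M]^m$. Let $S_j$ be the set of $\lambda\in S$ with $\lambda_i=0$ for all $i>j$. In products $\lambda^Tb$, a vector $b$ of length $j$ is padded with zeros. Define
$$\Gamma_X=\{(\lambda,z):\lambda\in S,\ z\le g_X(\lambda)\}.$$
We write its points as $v=(\lambda_v,z_v)$. Every vertex of $\Gamma_X$ satisfies $z_v=g_X(\lambda_v)$. The vertex set of $\Gamma_D$ is denoted by $\mathcal V_g$.

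The algorithm, shown in Figure 1, fixes the right-hand sides one at a time. For a prefix $b\in\{0,\dots,U\}^j$, it maximizes the dual of the problem that has only the first $j$ constraints. A dual value above $F$ proves that the prefix is infeasible, and the branch is dropped. The oracle is called only at vertices needed to verify these maxima. The set $X$ and the set $\mathcal C$ of confirmed vertices are shared by all branches.

```
PrefixDualSearch
Input: Oracle O        Output: X
1   X ← {O(0)},  C ← ∅
2   for a = 0,…,U do Search((a))

Search(b), where b has length j
3   repeat
4       λ ← a maximizer of g_X(λ) − λᵀb over S_j,  d ← the maximum
5   until Check(λ)
6   if j < m and d ≤ F then
7       for a = 0,…,U do Search((b,a))

Check(λ)
8   write (λ, g_X(λ)) as a convex combination, with positive
    weights, of at most m+1 vertices of Γ_X
9   foreach of these vertices v that is not in C do
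10      x ← O(λ_v)
11      if L(x,λ_v) < z_v then add x to X and return false
12      add v to C
13  return true
```

Figure 1: Pseudocode of the algorithm computing a complete set.

Line 4 is a linear program. For line 8, take $x\in X$ attaining $g_X(\lambda)$. The face of $\Gamma_X$ on which the inequality of $x$ is tight is a polytope of dimension at most $m$, so Carathéodory's theorem applies.

We obtain the following theorems, whose proofs are in Section 5.

**Theorem 1.** *For every instance of (1), PrefixDualSearch terminates with a complete set $X$. Moreover, every $x\in\chi_g$ minimizes $L(\cdot,\lambda)$ at some queried $\lambda$. Hence, if the oracle also lists all ties, the union of its answers is exactly $\chi_g$.*

**Theorem 2.** *For every instance of (1), the number of oracle calls in PrefixDualSearch is at most*
$$|\chi_g|+\min\{\,|\mathcal V_g|,\ 6m^2UNB^3\,\}\ \le\ N^{O(U^2\log(m+1))}.$$
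*For rational data, the remaining work is polynomial in $NB$ and in the encoding lengths of $F$ and of an oracle answer.*

The saving does not come only from the corners of $S$. Let $D$ have $2m+1$ elements, one with $(f,H)=(0,\mathbf 1)$ and the others with $(f,H)=(1,\mathbf 1\pm e_i)$. Then $g(\lambda)=\lambda^T\mathbf 1+\min\{0,1-\|\lambda\|_\infty\}$ has $2^m$ vertices in the interior of $S$. The algorithm of [1] queries all of them, while Theorem 2 gives $m^{O(\log m)}$ calls.

### 3.2 Optimality of the Query Complexity

Let $Q(N,m,U)$ be the least number of calls with which a randomized algorithm can output a complete set with probability at least $2/3$. The guarantee must hold for every instance of (1) with $|\chi_g|\le N$ and every valid oracle.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $m,U\ge2$ and $m^2\le N\le(U+1)^m$, and put $\ell=\min\{N,\lceil4U^2\ln N\rceil\}$. Then*
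$$c\binom{m+\ell}{m}^{c}\ \le\ Q(N,m,U)\ \le\ \binom{m+\ell}{m}^{8}.$$
*PrefixDualSearch satisfies the upper bound. The lower bound already holds for domains $D=\{0,1\}^n$ and $F=1$.*

In particular, $Q=N^{\Theta(U^2\log m)}$ when $m$ is large, $U\ge2$, $N\ge m^2$ and $U^2\ln N\le\sqrt m$. Thus both factors $U^2$ and $\log m$ in the exponent of Theorem 2 are necessary.

### 3.3 Algorithm for Restricted Multipliers

A few constraints may have a large range, or may admit an oracle only for some multipliers. The boundary length constraint of [1] has both properties.

Suppose there are $r$ additional constraints $H':D\to\{0,\dots,W\}^r$ whose multipliers $\mu$ are confined to a given box $S'$. The oracle, $\chi_g$ and completeness now refer to $\mathbb R^m\times S'$. Let $F$ bound $|f(x)+\mu^TH'(x)|$ for $x\in D$ and $\mu\in S'$.

We modify the algorithm as follows.

- Check works over $S\times S'$ and uses at most $m+r+1$ vertices. In lines 1 and 4, $\mu$ is fixed at one corner of $S'$.
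- When Search$(b)$ has $j=m$ and ends with $d\le F$, we run lines 3–5 once more for each $b'\in\{0,\dots,W\}^r$. These loops maximize $g_X(\lambda,\mu)-\lambda^Tb-\mu^Tb'$ over $S\times S'$.

**Corollary 1.** *The modified algorithm finds a complete set with $O\big((m+r)\,mU(W+1)^rNB^3\big)$ calls.*

## 4 Applications

**Paths and matchings.** Let $D$ be the set of $s$–$t$ paths of an acyclic digraph, or the set of perfect matchings of a graph. Let $f$ and the $m$ constraints be rational linear functions of the edge indicators. Then $\mathcal O$ runs in polynomial time for every rational $\lambda$. If every constraint takes values in $\{0,\dots,U\}$ on $D$ and $U$ is bounded, Theorem 2 computes $g$ in time quasi-polynomial in the input size and $|\chi_g|$, for any number of constraints. The dual bound for any $b$ is then a linear program and needs no further call.

For linear constraints on the whole cube, as in image segmentation, $|\chi_g|$ is itself at least $2^{\operatorname{rank}H}$. The exponential savings therefore arise mainly for structured domains or nonlinear constraints.

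**Lattice polytopes.** Let $D$ be the vertex set of a lattice polytope, let $H$ be the identity, and let $f=0$.

**Corollary 2.** *Let a lattice polytope in $[0,U]^m$ with $N\ge2$ vertices be given by an oracle that returns an optimal vertex for any linear objective. Its vertices can be listed with $N^{O(U^2\log(m+1))}$ calls and time. For $U=2$ and polytopes with at most $m^2$ vertices, any algorithm that uses only this oracle and succeeds with probability $2/3$ needs $m^{\Omega(\log m)}$ calls.*

After scaling, $U=2$ is the case of half-integral polytopes in $[0,1]^m$. So the output-polynomial oracle algorithms for 0/1 polytopes [10, 11] have no half-integral analogue.

## 5 Proofs

We use the following estimates for positive integers $p,q$:
$$(1+q/p)^p\le\binom{p+q}{p}\le\min\{(e(1+q/p))^p,\ (q+1)^p\}. \tag{4}$$
We also use Hoeffding's inequality. An average of $s$ independent variables, each confined to an interval of length $w$, exceeds its mean by at least $\delta$ with probability at most $e^{-2s\delta^2/w^2}$.

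### 5.1 Proof of Theorem 1

Let $\pi_j$ be the projection onto the first $j$ coordinates.

**Lemma 2.** *Let $X\neq\emptyset$, $b\in\{0,\dots,U\}^j$ and $d=\max_{\lambda\in S_j}(g_X(\lambda)-\lambda^Tb)$.*

*(a) If $d\le F$, then $b\in\operatorname{conv}\pi_jH(X)$.*

*(b) If $j=m$ and $b\in\operatorname{conv}H(X)$, then $g_X(\lambda)-\lambda^Tb\le d$ for all $\lambda\in\mathbb R^m$.*

*Proof.* Every nonempty face of a polyhedron contains a point obtained by setting some variables to zero and solving a nonsingular square subsystem for the others. The matrices below are integral with entries of absolute value at most $U$, so Cramer's rule bounds such points.

(a) Suppose $b\notin\operatorname{conv}\pi_jH(X)$. Then the system $w^T(\pi_jH(x)-b)\ge1$, $x\in X$, is feasible, and it has a solution with $\|w\|_\infty\le m!\,U^m$. The point $\lambda=(2F+1)w$, padded with zeros, lies in $S_j$. It gives $d\ge-F+(2F+1)>F$.

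(b) Maximize $z$ subject to $z-\lambda^T(H(x)-b)\le f(x)$, $x\in X$. This program is feasible, and it is bounded because $b\in\operatorname{conv}H(X)$. Its optimal face contains a point with $\|\lambda\|_\infty\le(m+1)!\,U^mF\le M$. ∎

*Proof of Theorem 1.* Always $X\subseteq\chi_g$ and $g_X\ge g$. Each Check that returns false adds a new element to $X$, so the algorithm terminates.

Every $v\in\mathcal C$ has $z_v=g(\lambda_v)$. Suppose Check$(\lambda)$ returns true, with weights $\alpha_v$ in line 8. By concavity,
$$g(\lambda)\ge\sum_v\alpha_vg(\lambda_v)=g_X(\lambda)\ge g(\lambda), \tag{5}$$
so equality holds throughout.

Fix $x\in D$ and let $b=\pi_jH(x)$. If Search$(b)$ is invoked, its loop ends with
$$d=g(\lambda)-\lambda^Tb\le L(x,\lambda)-\lambda^Tb=f(x)\le F.$$
By induction on $j$, Search$(H(x))$ is invoked. At the end of its loop, Lemma 2 gives
$$g_X(\lambda')-\lambda'^TH(x)\le d\le f(x)\qquad\text{for all }\lambda'\in\mathbb R^m. \tag{6}$$
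Thus $g_X\le L(x,\cdot)$, and this remains true as $X$ grows. Since $x$ was arbitrary, $g_X=g$ at termination.

Now let $x\in\chi_g$ be a minimizer at $\lambda'$. The left side of (6) is then at least $f(x)$, so $d=f(x)$. For the last $\lambda$ of Search$(H(x))$, this and (5) give
$$\sum_v\alpha_vL(x,\lambda_v)=L(x,\lambda)=g(\lambda)=\sum_v\alpha_vg(\lambda_v).$$
All weights are positive and $L(x,\cdot)\ge g$. Hence $x$ is a minimizer at each $\lambda_v$, and these points have been queried. ∎

### 5.2 Proof of Theorem 2

**Lemma 3.** *If $P\subseteq\{0,\dots,U\}^m$ and $|P|\le N$, then $\operatorname{conv}P$ contains at most $NB^3$ integer points.*

*Proof.* Let $s=\lceil2U^2\ln(1+2m/k)\rceil$. An integer point $b\in\operatorname{conv}P$ is the mean of a distribution on $P$. Let $y$ be the average of $s$ independent samples from it. Let $\tilde y$ be $y$ rounded to a nearest integer vector by a fixed rule.

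For an integer $t\ge1$, the event $|\tilde y_i-b_i|\ge t$ implies $|y_i-b_i|\ge t/2$. Its probability is therefore at most $2e^{-st^2/(2U^2)}\le2e^{-st/(2U^2)}$. Summing over $t$ and $i$,
$$\mathbb E\|\tilde y-b\|_1\le\frac{2m}{e^{s/(2U^2)}-1}\le k.$$
So $b$ is determined by a sequence of $s$ points of $P$ and an integer correction of $\ell_1$-norm at most $k$.

By (3) and (4), the number of sequences is at most
$$N^s\le N(1+2m/k)^{2U^2\ln N}\le N(1+2m/k)^{k/2}\le N(1+m/k)^k\le NB.$$
A correction has $B$ choices of absolute values, and at most $2^{\min\{m,k\}}\le B$ choices of signs. ∎

*Proof of Theorem 2.* Each oracle call adds either a new element to $X$ or a new vertex to $\mathcal C$. There are at most $|\chi_g|$ calls of the first kind.

A confirmed vertex lies in $\Gamma_D$ and is an extreme point of some $\Gamma_X\supseteq\Gamma_D$. It is therefore a vertex of $\Gamma_D$, and $|\mathcal C|\le|\mathcal V_g|$.

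By Lemma 2(a), a prefix of length $j$ is extended only if it is an integer point of $\operatorname{conv}\pi_jH(\chi_g)$. By Lemma 3, applied after padding with zeros, there are at most $NB^3$ such prefixes for each $j$. Hence Search is invoked at most $m(U+1)NB^3$ times.

Each invocation has exactly one Check that returns true, and at most $N$ Checks return false in the whole run. So there are at most $3mUNB^3$ Checks. Each makes at most $m+1\le2m$ calls, which gives $|\mathcal C|\le6m^2UNB^3$. By (4),
$$B\le(m+1)^k\le(m+1)N^{4U^2\ln(m+1)},$$
which gives the asymptotic form.

Each iteration solves one linear program and computes one Carathéodory decomposition. Both involve $O(N+m)$ explicit inequalities in $m+1$ variables, and both take polynomial time [17]. Since $m,U\le B$, the time bound follows. ∎

*Proof of Corollary 1.* The search with fixed $\mu$ is analysed as above. It reaches $H(x)$ for every $x\in D$, and at most $NB^3$ of its leaves have $d\le F$. The additional loops thus contribute at most $(W+1)^rNB^3$ Checks that return true, which gives the count.

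Fix $x\in D$. By (5), the loop for $(b,b')=(H(x),H'(x))$ ends with a value at most $f(x)$. By Lemma 2(a), $b\in\operatorname{conv}H(X)$. Apply Lemma 2(b) to the objective $f+\mu^TH'$ for each $\mu\in S'$. This gives $g_X\le L(x,\cdot)$ on $\mathbb R^m\times S'$. ∎

### 5.3 Two Lemmas for the Lower Bound

We describe an instance by a set $P$ of at most $N-1$ integer points with heights $\varphi(p)$. Put
$$g_0(\lambda)=\min_{p\in P}\big(\varphi(p)+\lambda^Tp\big).$$
The *cell* of $\lambda$ is the convex hull of the points attaining this minimum. Translating all points does not change the minimizers, so we may work in $[-U/2,U/2]^m$.

**Lemma 4.** *Let $P$ and $E$ be nonempty sets of integer points in $[-U/2,U/2]^m$ with $|P|\le N-1$, and let $\rho\ge1$ be an integer. Suppose that one of the following holds.*

*(a) All heights are zero, $E\cap\operatorname{conv}P=\emptyset$, and every open halfspace disjoint from $P$ contains at most $\rho$ points of $E$.*

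*(b) $E\subseteq\operatorname{conv}P$, and every cell contains at most $\rho$ points of $E$.*

*Then $Q(N,m,U)\ge|E|/(3\rho)$.*

*Proof.* We first give each $b\in E$ a height $\eta_b$ such that the sets
$$\Lambda_b=\{\lambda:\eta_b+\lambda^Tb<g_0(\lambda)\}$$
are nonempty and no $\lambda$ lies in more than $\rho$ of them. In case (a), take $\eta_b=0$.

In case (b), let $\psi_b=\max_\lambda(g_0(\lambda)-\lambda^Tb)$. By linear programming duality, the maximum is attained exactly at those $\lambda$ whose cell contains $b$. The functions $\delta_b(\lambda)=\psi_b+\lambda^Tb-g_0(\lambda)$ are nonnegative, convex and piecewise linear. Any sum of $\rho+1$ of them, for distinct $b$, is positive everywhere and attains its infimum. So for some $\varepsilon>0$, all these sums are at least $(\rho+1)\varepsilon$. Take $\eta_b=\psi_b-\varepsilon$. Then $\Lambda_b=\{\lambda:\delta_b(\lambda)<\varepsilon\}$ has the required properties.

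Scale all heights into $[-1/2,1/2]$, which only rescales $\lambda$. Define an instance $I_0$ on $\{0,1\}^n$, where $2^n\ge N$, by assigning the points of $P$ and their heights to distinct labels. Every other label receives a fixed point of $P$ and height $1$, so it is never a minimizer. Fix one such label $x^*$. The instance $I_b$ differs from $I_0$ only in that $(f(x^*),H(x^*))=(\eta_b,b)$. Its oracle answers as for $I_0$ outside $\Lambda_b$, and returns $x^*$ on $\Lambda_b$.

All these instances have $|\chi_g|\le N$. A complete set for $I_b$ contains $x^*$, and a complete set for $I_0$ does not.

Run an algorithm with at most $T$ calls on $I_0$ and on $I_b$, using the same random bits and a uniformly random $b\in E$. The run on $I_0$ meets at most $\rho T$ of the sets $\Lambda_b$. So the two runs coincide except with probability at most $\rho T/|E|$. When they coincide, at least one fails. Hence $2/3\le1/3+\rho T/|E|$. ∎

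The hiding argument does not use integrality. If arbitrary real constraints are allowed, we may take one point of $E$ in the interior of each full-dimensional cell, and $\rho=1$. The number of calls is then at least a third of the number of vertices of the graph of $g_0$. This is why Theorem 2 needs a hypothesis on $H$.

The next lemma is a variant of the inclusion theorems for random sign polytopes in [15, 16]. We give a proof because the case $U=2$ needs the full cube $[-1,1]^m$ rather than a shrunken copy.

We use the $\varepsilon$-net theorem [18]. For $0<\varepsilon\le1/2$, every finite set in $\mathbb R^m$ has a subset of size $O((m/\varepsilon)\log(m/\varepsilon))$ that meets every closed halfspace containing at least an $\varepsilon$ fraction of the set. The implied constant is absolute.

**Lemma 5.** *There is an absolute constant $N_0$ such that, for $N\ge\max\{m^2,N_0\}$, some $Y\subseteq\{-1,1\}^m$ with $|Y|\le N-1$ satisfies*
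$$\operatorname{conv}Y\supseteq\{z\in[-1,1]^m:\|z\|_2^2\le(\ln N)/32\}.$$

*Proof.* Fix $z$ in the set on the right and $w\ne0$. Let $G=\{y\in\{-1,1\}^m:w^Ty\ge w^Tz\}$. We first bound the density of $G$ from below.

Put $z'_i=z_i$ if $|z_i|\le1/2$. Otherwise choose $z'_i\in\{-1,1\}$ with $w_iz'_i=|w_i|$. Then $w^Tz'\ge w^Tz$ and $\|z'\|_2\le2\|z\|_2$.

Let $\nu$ be the product distribution on $\{-1,1\}^m$ with mean $z'$. For $y\sim\nu$, put $\xi=w^T(y-z')$ and $\sigma^2=\mathbb E\xi^2$. The variable $y_i-z'_i$ has second moment $1-z_i'^2$ and fourth moment $(1-z_i'^2)(1+3z_i'^2)\le3(1-z_i'^2)^2$. By independence, $\mathbb E\xi^4\le3\sigma^4$. The Hölder and Cauchy–Schwarz inequalities give
$$\sigma/\sqrt3\le\mathbb E|\xi|=2\,\mathbb E\max\{\xi,0\}\le2\sigma\sqrt{\nu(\xi\ge0)}.$$
Thus $\nu(G)\ge1/12$, which also holds trivially if $\sigma=0$.

The density of $\nu$ with respect to the uniform distribution is $\prod_i(1+z_i'y_i)$. By Cauchy–Schwarz,
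$$\frac1{144}\le\nu(G)^2\le\frac{|G|}{2^m}\prod_i(1+z_i'^2)\le\frac{|G|}{2^m}e^{4\|z\|_2^2}\le\frac{|G|}{2^m}N^{1/8}.$$

Let $Y$ be an $\varepsilon$-net of $\{-1,1\}^m$ for $\varepsilon=N^{-1/8}/144$. Its size is $O(N^{5/8}\log N)$, which is at most $N-1$ for large $N$. Every closed halfspace containing $z$ meets $Y$, so $z\in\operatorname{conv}Y$. ∎

We also need the following count.
$$\text{A ball of radius }\sqrt t\text{ in }\mathbb R^t\text{ contains at most }8^t\text{ integer points.} \tag{7}$$
Indeed, if the center is $y$, the count is at most $e^t\sum_{z\in\mathbb Z^t}e^{-\|z-y\|_2^2}\le e^t(1+\sqrt\pi)^t\le8^t$.

### 5.4 Proof of Theorem 3

Write $\beta=\binom{m+\ell}m$. Since $m\ge2$ and $\ell\ge4$, we have $\beta\ge15$.

**Upper bound.** Suppose $\ell=k$, so that $\beta=B$. The inequality $e^t\le1+4U^2t$ holds at $t=0$ and at $t=\ln(U+1)$, and hence between them. Taking $t=(\ln N)/m$ gives $N\le(1+k/m)^m\le\beta$. Also $m,U\le\beta$. Theorem 2 therefore gives at most $7\beta^7\le\beta^8$ calls.

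Suppose $\ell=N$. The polyhedron $\Gamma_D$ is defined by at most $N+2m\le2N$ inequalities, so $|\mathcal V_g|\le(2N)^{m+1}\le N^{3m}$. Since $\beta\ge(N/m)^m\ge N^{m/2}$, Theorem 2 gives at most $\beta+\beta^6\le\beta^8$ calls.

**Lower bound.** Let $R=\ell/m$, and let $R_0\ge N_0$ be a sufficiently large absolute constant. We distinguish three cases.

*Case 1: $R\le R_0$.* We hide sparse sign vectors outside a sign polytope. We may assume that $m$ exceeds a large absolute constant, since otherwise $\beta$ is bounded and $Q\ge1$ suffices.

Call a pair of integers $(u,N')$ admissible if
$$1\le u\le U/2,\qquad m^2\le N'\le N,\qquad K:=\lceil4u^2\ln N'\rceil\le m/2000.$$
The pair $(1,m^2)$ is admissible. Choose an admissible pair in which neither entry can be increased by one. Such an increase multiplies $K$ by at most $4$. So either $K>m/8000$, or $(u,N')=(\lfloor U/2\rfloor,N)$ and $K\ge k/9$. In both cases
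$$K\ge h/8000,\qquad\text{where }h=\min\{\ell,m\}. \tag{8}$$

Take $Y$ from Lemma 5 for $N'$, and let $P=uY$ with zero heights. Since $K\le5u^2\ln N'$,
$$\operatorname{conv}P\supseteq\{z\in[-1,1]^m:\|z\|_2^2\le K/160\}. \tag{9}$$

Let $b$ be uniform among the vectors of $\{-1,0,1\}^m$ with exactly $K$ nonzero entries. For $p\in P$, Hoeffding's inequality gives $\Pr[b^Tp\ge K]\le e^{-K/(2u^2)}\le N'^{-2}$. Since $b^Tb=K$, a union bound shows that $b\notin\operatorname{conv}P$ with probability at least $1/2$.

Let $i=\lceil K/320\rceil$. The probability that the support of $b$ meets a fixed $K$-set in at least $K/320$ positions is at most
$$\binom Ki\Big(\frac Km\Big)^i\le\Big(\frac{320eK}m\Big)^i\le\theta:=\Big(\frac{870K}m\Big)^{K/320}.$$
Let $E$ be a maximal family of such vectors outside $\operatorname{conv}P$ whose supports pairwise meet in fewer than $K/320$ positions. By maximality, $|E|\theta\ge1/2$.

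The average of any $320$ distinct members of $E$ lies in $[-1,1]^m$ and has squared norm at most $K/320+K/320$. By (9), it lies in $\operatorname{conv}P$. Hence an open halfspace disjoint from $P$ contains fewer than $320$ members of $E$. Lemma 4(a) gives $Q\ge1/(1920\,\theta)$.

For $t\ge2000$ we have $\ln(t/870)\ge\frac1{10}\ln(1+t)$, and $K\ln(1+m/K)$ increases with $K$. With (8), this yields
$$\ln(1920\,Q)\ge\frac K{3200}\ln\Big(1+\frac mK\Big)=\Omega\Big(h\ln\Big(1+\frac mh\Big)\Big)=\Omega(\ln\beta).$$
The last step uses (4) and $\ell\le R_0m$.

In the remaining cases $R>R_0$, so (4) gives $\beta\le(e(1+R))^m\le R^{2m}$. It therefore suffices to prove $Q\ge\frac13R^{m/32}$.

*Case 2: $R>R_0$ and $U<R^{1/4}\sqrt m$.* We hide the points of a grid inside a triangulated sign polytope.

We have $Rm\le k\le5U^2\ln N$, and hence $\ln N\ge\sqrt R/5$. From $N\le(U+1)^m$ we get $R\le5U^3$. Therefore $U\ge R^{1/3}/2$ and $\sqrt m\ge R^{1/12}/2$. Put $u=\min\{\lfloor U/2\rfloor,\lfloor\sqrt m\rfloor\}$. Since $u\ge\min\{U/3,\sqrt m/2\}$,
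$$u\ge\frac{R^{1/12}}6,\qquad\frac{u^2\ln N}m\ge\min\Big\{\frac R{45},\frac{\sqrt R}{20}\Big\}\ge\frac{\sqrt R}{45}.$$

Since $N\ge\ell>R_0$, Lemma 5 applies. Let $P=uY$, $q=\lfloor R^{1/12}/6\rfloor$ and $E=\{-q,\dots,q\}^m$. For large $R$ we have $q\le u$ and $mq^2\le u^2(\ln N)/32$. Thus $E\subseteq\operatorname{conv}P$.

If $m+2$ points of $P$ tie at some $\lambda$, an affine dependence among them imposes a nontrivial linear equation on their heights. Choose the heights outside these finitely many hyperplanes. Every cell is then the convex hull of at most $m+1$ points of $P$.

Let $b$ be an integer point of a cell. It is the mean of a distribution on those points, each of which has squared norm $mu^2$. The average $y$ of $m$ independent samples satisfies $\mathbb E\|y-b\|_2^2\le u^2\le m$. So $b$ is within distance $\sqrt m$ of one of at most $\binom{2m}m\le4^m$ possible averages. By (7), a cell contains at most $32^m$ integer points. For large $R$, Lemma 4(b) gives
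$$Q\ge\frac13\Big(\frac{2q+1}{32}\Big)^m\ge\frac13R^{m/32}.$$

*Case 3: $R>R_0$ and $U\ge R^{1/4}\sqrt m$.* We use a join of subdivided segments.

Let $t$ be a power of two with $m/4<t\le m/2$. Let $w_1,\dots,w_t\in\{-1,1\}^t$ be the columns of the Sylvester–Hadamard matrix. They are pairwise orthogonal and sum to $te_1$. Put $a=\lceil\sqrt t\rceil\le2\sqrt t$ and $q=\lfloor R^{1/4}/3\rfloor$. In $\mathbb Z^{2t}$, padded with zeros to dimension $m$, define
$$P=\{(w_i,\,ajw_i):1\le i\le t,\ j\in\mathbb Z,\ |j|\le q\},\qquad\varphi(w_i,ajw_i)=j^2,$$
$$E=\{(e_1,y):y\in\mathbb Z^t,\ |w_i^Ty|\le aq\text{ for all }i\}.$$
The coordinates of $P$ are at most $aq\le U/2$ in absolute value. Also $|P|=t(2q+1)\le mR^{1/4}/2\le N-1$. The identity
$$(e_1,y)=\frac1t\sum_i\big(w_i,\,(w_i^Ty)\,w_i\big)$$
shows that $E\subseteq\operatorname{conv}P$.

The conditions on $y$ define a rotated cube centered at the origin, with side $2aq/\sqrt t\ge2q$. The cube of half this side has volume at least $q^t$, so some translate of it contains at least $q^t$ integer points. Subtracting one of these points from all of them gives $|E|\ge q^t$.

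Fix $\lambda$. For each $i$, the Lagrangian value of $(w_i,ajw_i)$ is strictly convex in $j$. So the indices $j$ that attain $g_0(\lambda)$ lie in some set $\{j_i,j_i+1\}$. Suppose $(e_1,y)$ is a convex combination of the minimizers. The $w_i$ are linearly independent, so each $i$ receives total weight $1/t$. By orthogonality,
$$w_i^Ty\in[aj_i,\ a(j_i+1)]\qquad\text{for all }i.$$
Thus $y$ lies in a fixed cube of side $a/\sqrt t\le2$, and hence in a fixed ball of radius $\sqrt t$. By (7), each cell contains at most $8^t$ points of $E$. For large $R$, Lemma 4(b) gives
$$Q\ge\frac13(q/8)^t\ge\frac13R^{t/8}\ge\frac13R^{m/32}.$$
This completes the proof of Theorem 3. ∎

*Proof of Corollary 2.* A complete set contains every vertex, so the upper bound follows from Theorems 1 and 2.

For the lower bound, use Case 1 with $U=2$, $N=m^2$ and large $m$. Then $u=1$, $K=\Theta(\log m)$, and all heights are zero. Every point of $P$ is a vertex of the cube, and each $b\in E$ lies in the cube but outside $\operatorname{conv}P$. So $P$ and $P\cup\{b\}$ are the vertex sets of their convex hulls. The proof of Lemma 4(a) applies to the optimization oracles of these polytopes. It shows that $1/(1920\,\theta)=m^{\Omega(\log m)}$ calls are needed. ∎

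## References

[1] Y. Lim, K. Jung, and P. Kohli. Constrained discrete optimization via dual space search. In *NIPS Workshop on Discrete Optimization in Machine Learning*, 2011.

[2] Y. Lim, K. Jung, and P. Kohli. Multi-dimensional parametric mincuts for constrained MAP inference. arXiv:1307.7793, 2013.

[3] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23, 1976.

[4] D. Dobkin, H. Edelsbrunner, and C. K. Yap. Probing convex polytopes. In *STOC*, 1986.

[5] F. Bökler, M. Ehrgott, C. Morris, and P. Mutzel. Output-sensitive complexity of multiobjective combinatorial optimization. arXiv:1610.07204, 2016.

[6] L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.

[7] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

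[8] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8, 1960.

[9] M. R. Bussieck and M. E. Lübbecke. The vertex set of a 0/1-polytope is strongly P-enumerable. *Computational Geometry*, 11, 1998.

[10] A. Merino and T. Mütze. Traversing combinatorial 0/1-polytopes via optimization. *SIAM Journal on Computing*, 53, 2024.

[11] J. Fink, P. Hladík, A. Merino, O. Mička, and T. Mütze. Faster and simpler traversal of 0/1-polytopes. arXiv:2607.17590, 2026.

[12] V. Bhargava, S. Saraf, and I. Volkovich. Deterministic factorization of sparse polynomials with bounded individual degree. *Journal of the ACM*, 67, 2020.

[13] S. Saraf and N. Varadarajan. Integer points in dilates of polytopes. arXiv:2510.16481, 2025.

[14] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154, 2015.

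[15] A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete & Computational Geometry*, 28, 2002.

[16] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195, 2005.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.
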